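\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\RR}{\mathbb{R}}

\title{A short proof of asymptotic normality for Poisson-subsampled quantile regression with longitudinal data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Zhang and Yuan recently studied a smoothed quantile regression estimator computed from a Poisson subsample of longitudinal data. We give a short proof of their main result, the $\sqrt r$-consistency and asymptotic normality of this estimator, where $r$ is the expected subsample size. The estimating function splits into boundedly many monotone parts, and a part that deviates from its mean at one point does so on a set of substantial volume. One application of Markov's inequality to a weighted integral therefore controls the estimating function on the whole parameter space. No covering argument, exponential inequality or convergence of a sample Jacobian is needed. We also specify which roots the result covers when there are several, and show that a specification is necessary. Short proofs of the accompanying theorems on optimal probabilities and regularized estimation are included.
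\end{abstract}

\section{Introduction}

Longitudinal studies record several correlated responses for each subject. Quantile regression can account for this correlation through estimating equations with a working correlation matrix \cite{Fu12,Zu23}, which are usually smoothed before they are solved \cite{Brown05}. When there are very many subjects, one may solve the equations on a weighted subsample. Li, Zhang and Yuan \cite{Li26} developed this approach for Poisson subsampling. Their main result, Theorems 2.1 and 2.2 of \cite{Li26}, gives the convergence rate and the normal limit of the estimator. Their optimal design and their variable selection theory both rest on it.

For independent responses, the shortest proofs of such results use convexity. Pollard \cite{Pollard91} treated median regression in this way, and Wang and Ma \cite{Wang21} treated subsampled quantile regression. With a non-diagonal working correlation matrix, however, the estimating function need be neither monotone nor a gradient, so this argument does not apply.

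Two other routes are standard. The first proves consistency by a uniform law of large numbers, and then expands the equation using a second uniform law for its Jacobian. De Castro \textit{et al.} \cite{Castro19} state these two convergence properties as high-level assumptions and discuss sufficient conditions separately. Li \textit{et al.} \cite{Li26} prove them with Bernstein's inequality on two different grids, and use a further lemma for the smoothing error. The second route is due to Huber \cite[Lemma 3]{Huber67}, and is the closest to ours. He bounds the increments of the estimating function relative to the distance from the true parameter. His proof cuts a neighbourhood of that parameter into concentric shells, subdivides the shells into small cubes, controls the centre and the oscillation of each cube, and sums the resulting probabilities. Consistency is established separately. He and Shao \cite{He96} give a general theory that covers non-random designs.

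We keep Huber's normalization but replace the subdivision by an integral. The underlying observation comes from discrepancy theory: the supremum distance between a monotone function and a Lipschitz function is controlled by their $L^2$ distance. See Proinov \cite{Proinov85} and Niederreiter \textit{et al.} \cite{Nied90}. We use a weighted form of this observation that treats all distances from the true parameter at once. Monotonicity has long been used together with grids in regression asymptotics, for example by Bickel \cite{Bickel75}. We do not know an earlier use of the weighted integral for this purpose.

This paper makes three contributions. (i) We derive existence, consistency, the rate and the linear representation of the estimator from one uniform bound, whose only probabilistic input is a variance at a fixed parameter value. Beyond elementary facts, the proof of the main result uses only Brouwer's fixed-point theorem and the Lindeberg--Feller theorem. (ii) We settle the choice of root. The proof in \cite{Li26} relies on an identification property that its conditions do not imply. We prove the result for every root in the parameter set under that property, and for an explicitly chosen root without it. (iii) We give brief proofs of the other two theorems of \cite{Li26}, by standard arguments.

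Section 2 states the main result and discusses the choice of root. Sections 3 and 4 concern optimal probabilities and regularized estimation, and Section 5 concludes. The proofs follow the references. The proof of the main result consists of Lemmas \ref{lem:det} and \ref{lem:lin} and the two proofs directly after them.

\section{Poisson subsampling for quantile regression}

This section recalls the setting of \cite{Li26} and states the asymptotic results. The four theorems carry the same numbers as their counterparts there.

\subsection{Model and estimating functions}

There are $n$ independent subjects. Subject $i$ has responses $Y_i=(y_{i1},\dots,y_{im})^\top$ and a non-random $m\times p$ covariate matrix $X_i=(x_{i1},\dots,x_{im})^\top$, where $m$ and $p$ are fixed. For a given $\tau\in(0,1)$,
\[
y_{ij}=x_{ij}^\top\beta_0+\varepsilon_{ij},\qquad F_{ij}(0)=\tau,
\]
where $\varepsilon_{ij}$ has distribution function $F_{ij}$ and density $f_{ij}$. The entries of $\varepsilon_i=(\varepsilon_{i1},\dots,\varepsilon_{im})^\top$ may be dependent. Let $R$ be a working correlation matrix, and put
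\[
\Gamma_i=\operatorname{diag}\{f_{i1}(0),\dots,f_{im}(0)\},\qquad A_i=X_i^\top\Gamma_iR^{-1}.
\]
With scalar functions applied to vectors entrywise, the population estimating function is
\[
M_n(\beta)=\frac1n\sum_{i=1}^nA_i\E\big[\tau-I(Y_i\le X_i\beta)\big].
\]
It vanishes at $\beta_0$.

\subsection{Weighted smoothed estimating functions}

Let $\pi_i\in(0,1]$ be non-random with $\sum_i\pi_i=r$. The inclusion indicators $\delta_i\sim\operatorname{Bernoulli}(\pi_i)$ are independent of one another and of the data. Write
\[
h=r^{-1/2},\qquad w_i=\frac{\delta_i}{n\pi_i},
\]
and let $\Phi$ be the standard normal distribution function. The estimator $\tilde\beta$ is a root of
\begin{equation}\label{eq:S}
S(\beta)=\sum_{i=1}^nw_iA_i\Big[\Phi\Big(\frac{Y_i-X_i\beta}{h}\Big)-(1-\tau)\Big].
\end{equation}
Roots are chosen measurably, and an estimator is defined arbitrarily when the required root does not exist. As in \cite{Li26}, $V_0$ denotes the covariance matrix of $\tau-I(\varepsilon_i\le0)$. Set
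\[
U=\sum_{i=1}^nw_iA_i[\tau-I(\varepsilon_i\le0)],\qquad
H_n=-\frac1n\sum_{i=1}^nA_i\Gamma_iX_i,\qquad
V_c=\sum_{i=1}^n\frac{A_iV_0A_i^\top}{n^2\pi_i}.
\]
Then $\E U=0$ and $\Var U=V_c$. All limits are taken as $n,r\to\infty$. The conditions are those of \cite{Li26}.
\begin{itemize}
\item[(C1)] $\beta_0\in\Lambda=\{\beta:\|\beta\|\le B\}$ for a constant $B$.
\item[(C2)] Each $f_{ij}$ is differentiable, and $f_{ij}$ and $f'_{ij}$ are bounded uniformly in $i$ and $j$.
\item[(C3)] The spectrum of $R$ stays in a compact subset of $(0,\infty)$.
\item[(C4)] Both (i) $-H_n$ and (ii) $n^{-1}\sum_iA_iV_0A_i^\top$ have positive definite limits.
\item[(C5)] $\max_i\|X_i\|=O(1)$.
\item[(C6)] $\max_i r/(n\pi_i)=O(1)$.
\end{itemize}

\begin{theorem}\label{thm:rate}
Under (C1)--(C6) there is a constant $\kappa>0$ such that the following hold for the fixed ball $\mathcal N=\{\beta:\|\beta-\beta_0\|\le\kappa\}$.
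\begin{itemize}
\item[(a)] With probability tending to one, $S$ has a root in $\mathcal N$.
\item[(b)] If, with probability tending to one, $\tilde\beta$ is a root in $\mathcal N$, then
\begin{equation}\label{eq:bahadur}
\tilde\beta-\beta_0=-H_n^{-1}U+o_p(r^{-1/2})=O_p(r^{-1/2}).
\end{equation}
\item[(c)] Part (b) also holds with $\Lambda$ in place of $\mathcal N$, provided that $M_n$ identifies $\beta_0$ in the sense that
\begin{equation}\label{eq:ident}
\liminf_{n\to\infty}\ \inf_{\beta\in\Lambda,\ \|\beta-\beta_0\|\ge\epsilon}\|M_n(\beta)\|>0\qquad\text{for every }\epsilon>0.
\end{equation}
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:clt}
Under (C1)--(C6), every estimator covered by Theorem \ref{thm:rate}(b) or (c) satisfies
\[
V^{-1/2}(\tilde\beta-\beta_0)\xrightarrow{d}N(0,I_p),\qquad V=H_n^{-1}V_cH_n^{-1}.
\]
\end{theorem}

\subsection{Choice of the root}

In \cite{Li26}, $\tilde\beta$ is defined only by the equation $S(\beta)=0$. If this equation determines $\tilde\beta$ uniquely, then part (a) places it in $\mathcal N$, and both theorems hold under (C1)--(C6) alone. They also hold for every consistent choice of root. Such a choice is always available, by the classical device of taking the root nearest to a pilot estimator \cite[Chapter 6]{Lehmann98}.

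\begin{proposition}\label{prop:pilot}
Assume (C1)--(C6). Let $\bar\beta$ be any root of \eqref{eq:S} with $R$ replaced by the identity matrix, and let $\tilde\beta$ be a root of $S$ nearest to $\bar\beta$. With probability tending to one, both exist and $\tilde\beta\in\mathcal N$.
\end{proposition}

For an arbitrary root in $\Lambda$, the proof in \cite{Li26} asserts that $M_n$ has no root other than $\beta_0$, and infers consistency. Condition \eqref{eq:ident} is the uniform form of this assertion that the inference requires; compare \cite[Theorem 5.9]{Vaart98}. It cannot be omitted from part (c), nor replaced by uniqueness for each $n$.

\begin{example}\label{ex:roots}
Take $p=1$, $m=3$, $\tau=1/2$, $\beta_0=0$, $B\ge2$ and $\pi_i=1/2$. Let all errors be independent with density $f(t)=\frac{15}{16}(1-t^2)^2I(|t|\le1)$. Let $R_{12}=R_{23}=2/3$ and $R_{13}=0$. Give $n_1$ subjects the covariates $(1,3,1)^\top$, and give the other $n_2=n-n_1$ subjects the covariates $(1,1,1)^\top$. In both cases below, (C1)--(C6) hold, and $t_0>0$ is a small constant.
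\begin{itemize}
\item[(i)] If $n_2=0$, then $S$ has a root in $(t_0,2)$ with probability tending to one.
\item[(ii)] If $n_2-n_1\in\{1,2\}$, then $0$ is the only root of $M_n$, but $S$ has a root in $(t_0,2)$ with probability at least $1/2-o(1)$.
\end{itemize}
\end{example}

\section{Optimal Poisson subsampling}

The A-optimality criterion asks for the probabilities that minimize
\[
\tr(V)=\frac1{n^2}\sum_{i=1}^n\frac{z_i^2}{\pi_i},\qquad z_i=\|H_n^{-1}A_iV_0^{1/2}\|_F.
\]
In this section we allow $\pi_i=0$, with the conventions $0/0=0$ and $z/0=\infty$ for $z>0$. If at most $r$ of the $z_i$ are positive, it is plainly optimal to include all the corresponding subjects with probability one. In the remaining case the solution has the truncated form found by Yu \textit{et al.} \cite{Yu22} for quasi-likelihood estimators. We verify it by the usual Lagrange multiplier argument.

\begin{theorem}\label{thm:opt}
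Suppose that more than $r$ of the $z_i$ are positive, and order all the $z_i$ as $z_{(1)}\le\dots\le z_{(n)}$. Let $u$ be the least integer $v\in[0,r)$ such that
\begin{equation}\label{eq:u}
(r-v)z_{(n-v)}<\sum_{i=1}^{n-v}z_{(i)},
\end{equation}
and put $T=\sum_{i=1}^{n-u}z_{(i)}/(r-u)$. Subject to $0\le\pi_i\le1$ and $\sum_i\pi_i=r$, the trace of $V$ is minimized by
\[
\pi_i^*=r\,\frac{z_i\wedge T}{\sum_{j=1}^n(z_j\wedge T)}.
\]
\end{theorem}

\section{Regularized estimation based on the subsample}

Suppose that exactly the first $s$ coordinates of the fixed vector $\beta_0$ are non-zero. The subscript $(1)$ denotes the first $s$ coordinates of a vector, and the subscript $11$ denotes the leading $s\times s$ block of a matrix. Let $\tilde\beta$ be as in Theorem \ref{thm:clt}. With the adaptive LASSO penalty \cite{Zou06} used in \cite{Li26}, the estimating function has coordinates
\[
S_k^P(\beta)=S_k(\beta)-\lambda_k\sgn(\beta_k),\qquad \lambda_k=\lambda/|\tilde\beta_k|,
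\]
where $\lambda/0=\infty$ and $\infty\cdot0=0$. The tuning parameter satisfies
\begin{itemize}
\item[(C7)] $\sqrt r\lambda\to0$ and $r\lambda\to\infty$.
\end{itemize}
Following Johnson \textit{et al.} \cite{Johnson08}, with limits understood in probability, we call $\check\beta$ an \emph{approximate zero-crossing} if $\max\{Q_k(\check\beta),0\}=o_p(1)$ for every $k$. Here $e_k$ is the $k$th coordinate vector and
\[
Q_k(\beta)=r\lim_{\epsilon\downarrow0}S_k^P(\beta+\epsilon e_k)\,S_k^P(\beta-\epsilon e_k).
\]

\begin{theorem}\label{thm:pen}
Assume (C1)--(C7), and let $d_n=-(\lambda_1\sgn\beta_{01},\dots,\lambda_s\sgn\beta_{0s})^\top$.
\begin{itemize}
\item[(a)] A $\sqrt r$-consistent approximate zero-crossing exists.
\item[(b)] Every $\sqrt r$-consistent approximate zero-crossing $\check\beta$ satisfies $P(\check\beta_k=0\text{ for all }k>s)\to1$ and
\[
V_{c11}^{-1/2}H_{n11}\big(\check\beta_{(1)}-\beta_{0(1)}+H_{n11}^{-1}d_n\big)\xrightarrow{d}N(0,I_s).
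\]
\item[(c)] The estimator in (a) can be chosen with $\check\beta_k=0$ for $k>s$ and $P\{S^P_{(1)}(\check\beta)=0\}\to1$.
\end{itemize}
\end{theorem}

\section{Conclusion}

The uniform approximation behind the results of \cite{Li26} needs only three properties of the parts into which the estimating function splits. They are monotone in each coordinate, their means are Lipschitz, and their variances are small near $\beta_0$. A weighted integral converts these properties into a bound on all of $\RR^p$. The constants in that bound grow quickly with $p$, so a diverging number of covariates would call for a different argument.

\section*{Auxiliary lemmas and proofs of the theorems}

Throughout, $n$ and $r$ are large, and $c$ and $C$ are positive constants that may change from line to line. For $b\in\RR^p$ put
\[
\rho(b)=h+\|b\|.
\]
Let $a_{ij}$ be the $j$th column of $A_i$. Conditions (C2), (C3), (C5) and (C6) give
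\begin{equation}\label{eq:bounds}
\|a_{ij}\|+\|x_{ij}\|\le C,\qquad 0\le w_i\le Ch^2,\qquad \E w_i=1/n,\qquad \E w_i^2\le Ch^2/n.
\end{equation}
The summands of $U$ are independent and centred, so $\E\|U\|^2\le Ch^2$ and $U=O_p(h)$.

\begin{lemma}\label{lem:det}
Let $W:\RR^p\to\RR$ be continuous, non-decreasing in some coordinates and non-increasing in the others. Let $\mu:\RR^p\to\RR$ be Lipschitz with constant $L\ge1$, and let $0<\eta\le1$. If $|W(b)-\mu(b)|\ge\eta\rho(b)$ at some point $b$, then
\[
\int_{\RR^p}\frac{(W-\mu)^2}{\rho^{p+2}}\ge c\,\eta^{p+2},
\]
where $c>0$ depends only on $p$ and $L$.
\end{lemma}

\begin{proof}
After reflecting coordinates we may assume that $W$ is non-decreasing in each. Let $\sigma$ be the sign of $W(b)-\mu(b)$. For $v\in[0,\infty)^p$ with $\|v\|\le\eta\rho(b)/(2L)$, we have
\[
\sigma\,(W-\mu)(b+\sigma v)\ge\eta\rho(b)-L\|v\|\ge\eta\rho(b)/2,\qquad \rho(b+\sigma v)\le2\rho(b).
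\]
Thus the integrand is at least $2^{-p-4}\eta^2\rho(b)^{-p}$ on a set of volume $c\,\eta^p\rho(b)^p$.
\end{proof}

\begin{lemma}\label{lem:lin}
Under (C1)--(C6) there is a random variable $\xi=o_p(1)$ such that, for all $b\in\RR^p$ simultaneously,
\begin{align}
\|S(\beta_0+b)-U-H_nb\|&\le\xi\rho(b)+C\rho(b)^2,\label{eq:lin}\\
\|S(\beta_0+b)-U-M_n(\beta_0+b)\|&\le\xi\rho(b)+Ch.\label{eq:glob}
\end{align}
\end{lemma}

\begin{proof}
Let $Z$ be a standard normal variable independent of everything else, and write $\E_Z$ for expectation over $Z$ alone. Define the non-decreasing functions
\[
g_{ij}(t)=\Phi\Big(\frac{t-\varepsilon_{ij}}h\Big)-I(\varepsilon_{ij}\le0)
=\E_Z\big[I(\varepsilon_{ij}\le t+hZ)-I(\varepsilon_{ij}\le0)\big].
\]
Then
\[
S(\beta_0+b)=U-G(b),\qquad G(b)=\sum_{i,j}w_ia_{ij}\,g_{ij}(x_{ij}^\top b).
\]
By (C2), $\E g_{ij}(t)=\E F_{ij}(t+hZ)-F_{ij}(0)$ is $C$-Lipschitz and lies within $Ch$ of $F_{ij}(t)-F_{ij}(0)$. By Taylor's formula and $\E Z=0$, it also lies within $C(t^2+h^2)$ of $f_{ij}(0)t$. Hence $-\E G(b)$ lies within $Ch$ of $M_n(\beta_0+b)$, and within $C\rho(b)^2$ of $H_nb$. It remains to prove that
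\[
\xi:=\sup_{b\in\RR^p}\frac{\|G(b)-\E G(b)\|}{\rho(b)}=o_p(1).
\]

Fix a coordinate $k$ of $G$. Sort its terms into $2^{p+1}$ non-random groups according to the signs of the $k$th entry of $a_{ij}$ and of the $p$ entries of $x_{ij}$, counting zero as positive. It suffices to treat the sum $W(b)$ over one group. This sum is monotone in each coordinate of $b$, as Lemma \ref{lem:det} requires, and $\E W$ is $C$-Lipschitz. Since $|g_{ij}|\le1$,
\[
\E g_{ij}(t)^2\le\E|g_{ij}(t)|\le\E|F_{ij}(t+hZ)-F_{ij}(0)|\le C(|t|+h).
\]
Subjects are independent and each contributes at most $m$ terms, so \eqref{eq:bounds} gives $\Var W(b)\le Ch^2\rho(b)$. By Tonelli's theorem and the substitution $b=ht$,
\[
\E\int_{\RR^p}\frac{(W-\E W)^2}{\rho^{p+2}}
\le Ch^2\int_{\RR^p}\frac{db}{(h+\|b\|)^{p+1}}
=Ch\int_{\RR^p}\frac{dt}{(1+\|t\|)^{p+1}}=O(h).
\]
For each $\eta\in(0,1]$, Lemma \ref{lem:det} and Markov's inequality now give
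\[
P\Big(\sup_b\frac{|W(b)-\E W(b)|}{\rho(b)}>\eta\Big)\le\frac{Ch}{\eta^{p+2}}\to0.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:rate}}]
We obtain a root as a fixed point, a device that goes back to \cite{Aitchison58}. The point $\beta_0+b$ is a root of $S$ exactly when $b$ is a fixed point of the continuous map
\[
\Psi(b)=b-H_n^{-1}S(\beta_0+b).
\]
By (C4)(i), $H_n^{-1}$ is bounded. Hence $D=-H_n^{-1}U$ is $O_p(h)$, and by \eqref{eq:lin} there is a constant $K>0$ with
\begin{equation}\label{eq:Psi}
\|\Psi(b)-D\|\le K\{\xi+\rho(b)\}\rho(b)\qquad\text{for all }b.
\end{equation}
Put $\kappa=1/(12K)$. With probability tending to one, $\max\{\xi,h,2\|D\|\}\le\kappa$. On this event, every $b$ with $\|b\|\le\kappa$ satisfies $\rho(b)\le2\kappa$, and so
\[
\|\Psi(b)\|\le\|D\|+\rho(b)/4\le\kappa.
\]
By Brouwer's theorem, a continuous map of a closed Euclidean ball into itself has a fixed point. This proves (a).

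On the same event, the last display shows that every fixed point in the ball satisfies $\rho(b)\le h+\|D\|+\rho(b)/4$, that is,
\begin{equation}\label{eq:small}
\rho(b)\le\tfrac43(h+\|D\|)=O_p(h).
\end{equation}
Substituting this in \eqref{eq:Psi} gives $b-D=o_p(h)$, which proves (b).

If $\tilde\beta\in\Lambda$ is a root, then \eqref{eq:glob} gives $\|M_n(\tilde\beta)\|\le\|U\|+\xi(h+2B)+Ch=o_p(1)$. Under \eqref{eq:ident} this forces $P(\tilde\beta\in\mathcal N)\to1$, so (c) follows from (b).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:clt}}]
For a unit vector $e$, put $q_i=e^\top A_iV_0A_i^\top e\in[0,C]$. By (C4)(ii) and the Cauchy--Schwarz inequality,
\[
c\le\Big(\frac1n\sum_iq_i\Big)^2\le\Big(\sum_i\frac{q_i}{n^2\pi_i}\Big)\Big(\sum_i\pi_iq_i\Big)\le Cr\,e^\top V_ce.
\]
Thus the eigenvalues of $V_c$ are at least $ch^2$. Since $H_n$ is bounded, $\|V^{-1/2}\|\le C/h$, and \eqref{eq:bahadur} yields
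\[
V^{-1/2}(\tilde\beta-\beta_0)=-V^{-1/2}H_n^{-1}U+o_p(1).
\]
The leading term is a sum of independent centred vectors with total covariance $I_p$. By \eqref{eq:bounds}, each of them has norm at most $Ch\to0$. Such a sum converges in distribution to $N(0,I_p)$ by the Lindeberg--Feller theorem \cite[Proposition 2.27]{Vaart98}.
\end{proof}

This completes the proof of the main result. We turn to the supplementary statements.

\begin{proof}[\textbf{Proof of Proposition \ref{prop:pilot}}]
The proof of Theorem \ref{thm:rate} uses (C4) only to bound $H_n^{-1}$. This bound persists when $R$ is replaced by the identity, because
\[
n^{-1}\sum_iX_i^\top\Gamma_i^2X_i\succeq\lambda_{\min}(R)(-H_n).
\]
The estimating function then becomes
\[
\sum_{i,j}w_if_{ij}(0)\,x_{ij}\big[\tau-\Phi\{(x_{ij}^\top\beta-y_{ij})/h\}\big].
\]
This is the gradient of a concave function, so its roots form a convex set. By Theorem \ref{thm:rate}(a) and \eqref{eq:small}, with probability tending to one this set meets a fixed ball about $\beta_0$ but not its boundary. It therefore lies inside the ball, and $\bar\beta-\beta_0=O_p(h)$. The original function $S$ also has a root within $O_p(h)$ of $\beta_0$. Its root set is closed, so a root $\tilde\beta$ nearest to $\bar\beta$ exists, and $\tilde\beta-\bar\beta=O_p(h)$.
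\end{proof}

\begin{proof}[\textbf{Verification of Example \ref{ex:roots}}]
The eigenvalues of $R$ are $1$ and $1\pm2\sqrt2/3$, all positive. Also $V_0=I_3/4$ and
\[
R^{-1}(1,3,1)^\top=(-9,15,-9)^\top,\qquad R^{-1}(1,1,1)^\top=(3,-3,3)^\top.
\]
Since $n_1/n$ converges in both cases, (C1)--(C6) hold. If $F$ is the error distribution function, then
\[
M_n(\beta)=\frac{f(0)}n\Big[15n_1\{F(\beta)-F(3\beta)\}+3(n_1-n_2)\{F(\beta)-\tfrac12\}\Big].
\]
This has the sign of $-\beta$ when $n_2>n_1$.

The limit of $H_n$ is negative. By \eqref{eq:lin}, we therefore have $P\{S(t_0)<0\}\to1$ for a small fixed $t_0\in(0,2)$. Let $N_1$ and $N_2$ count the sampled subjects of the two types. Since $\varepsilon_{ij}-2x_{ij}\le-1$,
\[
S(2)=3f(0)(N_1-N_2)/n+O\{\Phi(-1/h)\}.
\]
In case (i), $(N_1-N_2)/n\to1/2$ in probability, so $P\{S(2)>0\}\to1$. In case (ii), $(N_1-N_2)/\sqrt n\xrightarrow{d}N(0,1/4)$, so $P\{S(2)>0\}\to1/2$. The intermediate value theorem gives the stated roots.
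\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:opt}}]
For $v=\lceil r\rceil-1$ we have $z_{(n-v)}>0$. Moreover, either $r-v<1$, or $r-v=1$ and $z_{(n-v-1)}>0$. So this $v$ satisfies \eqref{eq:u}, and $u$ exists.

Inequality \eqref{eq:u} at $v=u$ says that $z_{(n-u)}<T$. If $u\ge1$, its failure at $v=u-1$ says that $z_{(n-u+1)}\ge T$. Hence $\sum_j(z_j\wedge T)=(r-u)T+uT=rT$, and $\pi_i^*=(z_i/T)\wedge1$ is feasible. This value minimizes $z_i^2/\pi+T^2\pi$ over $\pi\in[0,1]$. Summing over $i$ gives, for every feasible $(\pi_i)$,
\[
\sum_i\frac{z_i^2}{\pi_i}+T^2r\ge\sum_i\frac{z_i^2}{\pi_i^*}+T^2r.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:pen}}]
The argument follows \cite{Johnson08}, with Lemma \ref{lem:lin} supplying the linear approximation. By (C7) and \eqref{eq:bahadur}, $\lambda_k/h$ tends in probability to $0$ for $k\le s$, and to $\infty$ for $k>s$. By \eqref{eq:lin}, $S(\check\beta)=O_p(h)$ for every $\sqrt r$-consistent $\check\beta$. Since $S$ is continuous,
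\begin{equation}\label{eq:Q}
h^2Q_k(\beta)=
\begin{cases}
S_k^P(\beta)^2,&\beta_k\ne0,\\
S_k(\beta)^2-\lambda_k^2,&\beta_k=0.
\end{cases}
\end{equation}

For (a) and (c), consider the map on $\RR^s$ given by
\[
\Psi(b)=b-H_{n11}^{-1}\big\{S_{(1)}\big(\beta_0+(b^\top,0^\top)^\top\big)+d_n\big\}.
\]
By (C4)(i), $H_{n11}^{-1}$ is bounded, so this map satisfies \eqref{eq:Psi} with $D=-H_{n11}^{-1}(U_{(1)}+d_n)=O_p(h)$. As before, with probability tending to one it has a fixed point $b=O_p(h)$. Put $\check\beta=\beta_0+(b^\top,0^\top)^\top$. With probability tending to one, $\check\beta_{(1)}$ has the same signs as $\beta_{0(1)}$, and then $S^P_{(1)}(\check\beta)=0$. By \eqref{eq:Q}, with probability tending to one $Q_k(\check\beta)=0$ for $k\le s$ and $Q_k(\check\beta)<0$ for $k>s$.

For (b), first let $k>s$. On the event $\check\beta_k\ne0$, we have $Q_k(\check\beta)\ge(\lambda_k-|S_k(\check\beta)|)^2/h^2$. This lower bound tends to infinity in probability, so $P(\check\beta_k\ne0)\to0$. For $k\le s$, the signs of $\check\beta_k$ and $\beta_{0k}$ agree with probability tending to one. Thus \eqref{eq:Q} gives $S_{(1)}(\check\beta)+d_n=o_p(h)$, and \eqref{eq:lin} gives
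\[
H_{n11}(\check\beta_{(1)}-\beta_{0(1)})+d_n=-U_{(1)}+o_p(h).
\]
The eigenvalues of $V_{c11}=\Var U_{(1)}$ are at least $ch^2$. Multiplying by $V_{c11}^{-1/2}$, we conclude as in the proof of Theorem \ref{thm:clt}.
\end{proof}

\end{document}
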